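# Who Pays for Exploration? Learning Bonuses in Ad Auctions with Two Strategic Advertisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad auctions often add a bonus to the score of an ad whose click-through rate is still uncertain. Li, Mahdian and McAfee argued that such a bonus raises revenue even in the short term, and left open what happens when the advertisers plan ahead. We answer this question for one slot and two advertisers with commonly known values and independent priors, under a mild condition on the priors near zero. We study the Markov equilibria in which each advertiser bids her indifference price, as the discount factor $\delta$ tends to $1$, and write $T=1/(1-\delta)$. First, their bonus raises revenue by $\kappa T^{2/3}$ and lowers welfare by half as much, up to lower-order terms. The constant $\kappa$ is explicit, and is positive unless the two ads are surely equally valuable. Secondly, outside that degenerate case, this rate of exchange is best possible. If both ads receive the same convex, polynomially decaying bonus as a function of their clicks, a welfare loss of $AT^\beta$ with $1/2<\beta<1$ cannot sustain a revenue gain above $\frac{\beta}{1-\beta}AT^\beta$, and a power law attains this bound. Finally, when one advertiser has a known click-through rate and no bonus, the bonus of Li et al. *lowers* expected revenue in each of the first $\Omega(T^{2/3})$ rounds.

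## 1 Introduction

A search engine that sells clicks ranks ads by bid times estimated click-through rate, and it improves an estimate only by showing the ad. To give untested ads a chance, it can add to each estimate a bonus that shrinks as data accumulate. Li, Mahdian and McAfee [10] proposed a rule of this kind, in which an ad with $c$ past clicks has its score multiplied by $1+C/\sqrt c$. They pointed out that the rule also affects prices. The runner-up has few clicks and therefore a large bonus, and her score sets the price paid by the winner. This suggests that exploration is financed by the advertisers and benefits the seller from the start.

Their evidence is a theorem about a one-shot auction and simulations with fixed bids. They considered a proof for the repeated auction out of reach, since it calls for the analysis of a Bayesian game among several forward-looking advertisers. In this paper we analyze that game for two advertisers and one slot, with commonly known values and independent priors that put mass $O(x)$ below $x$. Our results hold in every Markov equilibrium in which each advertiser bids the price that makes her indifferent between winning and losing. They are asymptotic in the effective horizon $T=1/(1-\delta)$.

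The new effect in the repeated game is that a bonus can be used up. The stronger advertiser can lose on purpose until her rival has collected $k$ clicks. This costs her an amount proportional to $k$, and leaves a surcharge proportional to $T/\sqrt k$ on her later purchases. The best $k$ has order $T^{2/3}$, and there the second cost is twice the first. This calculation ignores that the rival is strategic too, that she may bid far above her value, and that neither advertiser knows who is the stronger. We show that it nevertheless gives the right answer, and we make three points.

First, the bonus of [10] raises revenue by $\kappa T^{2/3}$ and lowers welfare by $\frac12\kappa T^{2/3}$, up to lower-order terms (Theorem 2). The constant $\kappa$ is explicit, and is positive unless the two ads are surely equally valuable. With fixed bids, the revenue gain can be linear in $T$.

Second, when $\kappa>0$, reshaping the bonus does not improve this trade. Suppose both ads receive the same convex, polynomially decaying bonus as a function of their clicks. If the welfare loss is at most $AT^\beta$, where $1/2<\beta<1$, then the revenue gain is $O(T^\beta)$, and it cannot stay above $\frac{\beta}{1-\beta}AT^\beta$ by a constant factor (Theorem 3). This holds on each instance separately and is tight for every $\beta$. At $\beta=2/3$ the bound is attained by the rule of [10].

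Third, the short-term claim can be reversed. Suppose a newcomer faces an advertiser with a known click-through rate and no bonus. Then the bonus of [10] lowers expected revenue in each of the first $\Omega(T^{2/3})$ rounds (Theorem 4). This happens even when the bonus would leave the truthful ranking unchanged, which is the case covered by the one-shot theorem of [10].

**Previous Work.** Hummel and McAfee [8] compute the value of exploring one ad against an exogenous distribution of competing bids. Iyer, Johari and Sundararajan [9] study bidders who learn, in a mean field model. Feng, Liaw and Zhou [6] prove that upper confidence bounds give a revenue gain linear in the horizon when bidders are myopic and values are fixed and separated. For non-myopic bidders they use a different mechanism, which freezes the scores after a separate exploration phase and so lies outside our class. Rashid, Rafieian and Ghili [12] measure the revenue effect of exploration empirically, and check its robustness to forward-looking bidders in an estimated model. The $T^{2/3}$ lower bounds of [3, 5] are worst-case bounds for truthful mechanisms. Ours concern the equilibria of a non-truthful mechanism on a fixed instance. We know of no earlier theorem on equilibrium revenue under an exploration bonus when both advertisers plan ahead.

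Our solution concept comes from the two-buyer sequential auctions of Gale and Stegeman [7], and Lemma 1 is a stochastic, quantitative form of their declining price lemma. Waiting for a rival's demand to fall is the greedy strategy of Ahunbay, Lucier and Vetta [1], who also show that it can fail to secure its payoff when overbidding is allowed. Ahunbay and Vetta [2] determine the price of anarchy in that deterministic model. Bergemann and Välimäki [4] found that duopolists may induce excessive experimentation with a new product. Prices need not decline with three or more buyers [11], and we make no claim about that case or about several slots.

## 2 Model and Notations

Two advertisers compete for one slot in rounds $t=0,1,\dots$, with discount factor $\delta$. We put $r=1-\delta$ and $T=1/r$. Advertiser $i$ has a commonly known value $v_i\in(0,1]$ per click, and $j$ denotes her rival. Her ad, when shown, is clicked with probability $\lambda_i\in(0,1]$. The clickabilities $\lambda_1,\lambda_2$ are drawn independently from known priors and are not observed by anyone. We assume throughout that
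$$\Pr[\lambda_i\le x]=O(x).$$
This covers bounded densities, such as the uniform prior, and all priors bounded away from zero.

Clicks are public. The state of advertiser $i$ consists of her numbers $k_i$ of clicks and $N_i$ of impressions. We write $s$ for the pair of states, $\hat\lambda_i$ for the posterior mean of $\lambda_i$, and
$$w_i=v_i\lambda_i,\qquad m_i=v_i\hat\lambda_i=E[w_i\mid s].$$

A *bonus schedule* is a convex, non-increasing sequence $\varepsilon_i(0),\varepsilon_i(1),\dots$ tending to zero. Let $a_i=1+\varepsilon_i(k_i)$. A bid $b_i$ receives the score $z_i=b_i\hat\lambda_ia_i$. The higher score wins, with ties broken arbitrarily, and $p=\min(z_1,z_2)$ is the *price*. The winner pays $p/(\hat\lambda_ia_i)$ per click, which is $p/a_i$ per impression in expectation.

By equations (7) and (8) of [10], the term added there to $\hat\lambda_i$ equals $C\hat\lambda_i$ divided by the square root of the number of clicks. We use this form, with the Bayesian estimate of [10, Section 3]. For an ad that starts with $c_i\ge1$ clicks, it is the schedule $\varepsilon_i(k)=C/\sqrt{c_i+k}$. We call an advertiser *established* if her clickability is known and her schedule is zero. Her history is then irrelevant to payoffs, and her state is a single point.

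For a function $f$ of the state, let $P_if(s)$ be its expectation after one more impression of ad $i$, and let $L_i=I-\delta P_i$. Since the priors are independent, $P_i$ commutes with $P_j$ and with multiplication by any function of the state of $j$. Also $P_im_i=m_i$.

Let $u_i(s)$ be the continuation utility of advertiser $i$. She obtains $m_i-p/a_i+\delta P_iu_i$ by winning at price $p$, and $\delta P_ju_i$ by losing. Given these utilities, it is weakly dominant to submit the score at which she is indifferent. An *equilibrium* is a pair of bounded functions $u_1,u_2$ such that, in every state,
$$z_i=a_i(m_i+\delta P_iu_i-\delta P_ju_i),\qquad u_i=\delta P_ju_i+(z_i-p)/a_i .$$
By the one-shot deviation principle, these scores form a Markov perfect equilibrium. We will see that they are positive. Rearranging gives $z_i=p+a_iL_ju_i$ and the equivalent system
$$L_iu_i=m_i-p/a_i\quad(i=1,2),\qquad \min(L_2u_1,\,L_1u_2)=0. \tag{1}$$
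In particular $L_ju_i$ vanishes wherever $i$ loses. Iterating $u_i\ge\delta P_ju_i$ shows that $u_i\ge0$.

A *policy* chooses the ad $i_t$ shown in round $t$, using the past and independent randomness. Equilibrium play is one example. We write $j_t$ for the other ad, $s_t$ for the state at the start of round $t$, and $p_t=p(s_t)$. Inside a sum over $t$, all functions of the state are evaluated at $s_t$. Under any policy the posterior depends only on the state. Hence $w_i$ and $m_i$ are interchangeable in expectations when multiplied by quantities determined by the past.

Let $\ell$ be the (random) index of the smaller $w_i$, with ties broken arbitrarily. Put $d=|w_1-w_2|$ and $\mu=E[w_\ell]$. We compare an equilibrium with the second-price auction in which the clickabilities are known:
$$\mathrm{Loss}=T\,E[\max_i w_i]-E\sum_t\delta^tw_{i_t},\qquad \mathrm{Gain}=E\sum_t\delta^t\frac{p_t}{a_{i_t}}-T\mu .$$
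Since utility is welfare minus revenue,
$$u_1(s_0)+u_2(s_0)=T\,E[d]-\mathrm{Loss}-\mathrm{Gain}. \tag{2}$$

Values, priors and schedules are fixed as $T\to\infty$. All estimates are uniform over equilibria, and $\tilde O$ hides powers of $\log T$. Error terms involve
$$S=\sum_{0\le k\le T}\big(\varepsilon_1(k)+\varepsilon_2(k)\big).$$

## 3 Prices in auctions with a bonus

We do not solve (1) explicitly. Instead, we show that today's price is at least a discounted average of the boosted values of all future losers.

**Lemma 1.** *If $i$ wins in state $s$, then $p(s)\ge r\,a_jm_j(s)+\delta P_ip(s)$. Consequently, under equilibrium play from $s$,*
$$p(s)\ \ge\ E\Big[\sum_t r\delta^ta_{j_t}w_{j_t}\,\Big|\,s\Big]\ \ge\ E[w_\ell\mid s]. \tag{3}$$

*Proof.* By (1), $p=a_jm_j-a_jL_ju_j$ in every state. Apply $L_i$ and commute:
$$L_ip=r\,a_jm_j-a_jL_jg,\qquad\text{where } g=L_iu_j.$$
The function $g$ is non-negative everywhere, and $g(s)=0$ because $j$ loses at $s$. So $L_jg(s)=-\delta P_jg(s)\le0$, which proves the first claim. Since $p$ is bounded, iteration gives (3). ∎

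**Existence of equilibria.** Freeze the state of each advertiser after $n$ impressions, and solve (1) backwards on the resulting finite state space. Given the values at later states, the first two equations make $L_2u_1(s)$ and $L_1u_2(s)$ strictly decreasing affine functions of $p(s)$. Exactly one value of $p(s)$ makes their minimum zero. The first claim of Lemma 1 holds in this game too, so $p\ge0$. Then (1) gives $0\le u_i\le T$ and $p\le a_i(1+T)$, uniformly in $n$. Each equation involves finitely many states, so a subsequential pointwise limit as $n\to\infty$ is an equilibrium.

A bonus is also a discount for the advertiser who wins with it. The next lemma bounds these discounts.

**Lemma 2.** *Under any policy, from any state, and given any $\lambda_1,\lambda_2$,*
$$E\sum_te^{-t/(2T)}\,\mathbf 1[i_t=i]\,\lambda_i\varepsilon_i(k_i)=O(S). \tag{4}$$
*Starting from the priors, $E\sum_t\delta^t(a_{i_t}-1)=O(1+S\log T)$.*

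*Proof.* Given the past, $\mathbf 1[i_t=i]\lambda_i$ is the probability that ad $i$ is clicked in round $t$. So we may sum over clicks instead of impressions. The $(k+1)$-st click comes in a round $t\ge k$ and contributes at most $e^{-k/(2T)}\varepsilon_i(k)$. By monotonicity of $\varepsilon_i$, the total is $O(S)$.

For the second claim, divide (4) by $\lambda_i$ when $\lambda_i\ge1/T$, and use $E[1/\lambda_i;\ \lambda_i\ge1/T]=O(\log T)$. The event $\lambda_i<1/T$ has probability $O(1/T)$, and on it the sum is $O(T)$. ∎

Lower bounds on prices give upper bounds on utilities. Define
$$h(\lambda,k)=v_2\lambda\,\varepsilon_2(k)+Tv_2\lambda^2\big(\varepsilon_2(k)-\varepsilon_2(k+1)\big),$$
which is non-decreasing in $\lambda$ and, by convexity, non-increasing in $k$. Call a click count $k$ *safe* if $w_1-w_2\ge h(\lambda_2,k)$. This is an event about the unknown clickabilities. Informally, it says that advertiser 1 gains nothing by conceding further clicks. If $k$ is safe, so is every larger count.

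**Lemma 3.** *In every state $s$,*

(a) $u_2(s)\le T\,E[d\mid s]+O(S)$, *and*

(b) $u_2(s)\le T\,\Pr[k_2(s)\text{ is not safe}\mid s]$.

*Proof.* By (1), $u_2(s)=E\sum_t\delta^t(m_2-p_t/a_2)$ under the policy that always shows ad 2. Part (a) follows from (3), (4) and the inequality $w_2-w_\ell/a_2\le d+\lambda_2\varepsilon_2(k_2)$.

For (b), fix clickabilities for which $k_2(s)$ is safe, and let $f(k)=w_2(1+\varepsilon_2(k))$. Along equilibrium play from $s$, conditionally on the past and the clickabilities,
$$f(k_2(t))\le r\,a_{j_t}w_{j_t}+\delta\,E\,f(k_2(t+1)).$$
If advertiser 1 wins, this is an equality. If advertiser 2 wins at count $k$, it reads
$$r\big(a_1w_1-f(k)\big)\ge\delta\lambda_2w_2\big(\varepsilon_2(k)-\varepsilon_2(k+1)\big),$$
which holds because $k$ is safe. Iterating and using (3), we get $p(s)\ge a_2E[w_2;\ k_2(s)\text{ safe}\mid s]$. Thus in every state $m_2-p/a_2$ is at most the posterior probability that $k_2$ is not safe. Summing along the policy that always shows ad 2 proves (b), since $k_2$ never decreases. ∎

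## 4 Value of waiting

If the clickabilities were known and bids were myopic, the cost to the stronger advertiser of wearing down her rival's bonus would be about
$$\varphi_T=\inf_{k\in\{0,1,\dots\}}\Big\{\frac{d\,k}{\lambda_\ell}+Tw_\ell\,\varepsilon_\ell(k)\Big\}.$$
Let $\Phi(T)=E[\varphi_T]$. We show that she does essentially this well in equilibrium.

The obstacle is that she must first win some rounds to learn her own clickability, and the price of a single round may be very high. The remedy is to wait a random number of rounds before winning. Equation (1) makes the *average* price over the waiting time telescope.

**Lemma 4.** *In every equilibrium,*
$$u_1(s_0)\ \ge\ T\,E[(w_1-w_2)^+]-\Big(1+O\big(\tfrac1{\log T}\big)\Big)E[\varphi_T;\ w_1>w_2]-\tilde O(S+\sqrt T).$$
*The same holds with the advertisers exchanged.*

*Proof.* By (1) and $p\ge0$, we have both $u_1\ge m_1-p+\delta P_1u_1$ and $u_1\ge\delta P_2u_1$. Hence $u_1(s_0)\ge E\sum_t\delta^t\mathbf 1[i_t=1](w_1-p_t)$ for *every* policy. Equivalently,
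$$T\,E[(w_1-w_2)^+]-u_1(s_0)\ \le\ E\sum_t\delta^td\,\mathbf 1[i_t=\ell]+E\sum_t\delta^t\mathbf 1[i_t=1](p_t-w_2). \tag{5}$$
We call the first sum the *misallocation* and the second the *markup*, and construct a policy that keeps both small.

*The policy.* Let $\Lambda=\ln T$ and $Q=\lfloor\log_2\sqrt T\rfloor$. For $q=0,\dots,Q$, put
$$n_q=\lceil\Lambda^44^q\rceil,\qquad K_q=\lceil\Lambda^42^q\sqrt T\rceil\ \ge n_q .$$
Stage $q$ shows ad 2 for $K_q$ rounds, then ad 2 for a further number of rounds chosen uniformly from $\{0,\dots,K_q-1\}$, and then ad 1 for $n_q$ rounds. Let $D_q$ be the estimate of $w_1-w_2$ formed from the click frequencies in the first and last of these three blocks. The stages end as soon as $|D_q|\ge2^{-q}$ or $q=Q$. Let $x$ be the click frequency of ad 2 in the first block of stage 0.

Suppose that the last stage has $D_q\ge2^{-q}$, and that $x\ge2T^{-1/2}$. Then set
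$$\underline d=(1-2/\Lambda)D_q,\qquad \bar\lambda=\frac{x}{1-1/\Lambda},\qquad k^*=\min\{k:\ \underline d\ge h(\bar\lambda,k)\}.$$
If moreover $k^*\le T$, the policy *commits*: it shows ad 2 until $k_2\ge k^*$, and ad 1 from then on. In all other cases it *gives up* and shows ad 2 forever.

Let $G$ be the event that $|D_q-(w_1-w_2)|\le2^{1-q}/\Lambda$ in every stage reached, and that $|x-\lambda_2|\le\max(\lambda_2,T^{-1/2})/\Lambda$. By the Hoeffding and Chernoff bounds, $G$ fails with probability $e^{-\Omega(\Lambda^2)}\le T^{-4}$. Misallocation outside $G$ is therefore negligible. On $G$, reaching stage $q$ implies $d\le2^{2-q}$. Also on $G$, whenever $k^*$ is defined,
$$\underline d\le w_1-w_2\le(1+O(1/\Lambda))\,\underline d,\qquad \lambda_2\le\bar\lambda\le(1+O(1/\Lambda))\,\lambda_2, \tag{6}$$
and so $k^*$ is safe.

*Cost of the stages.* On $G$, the misallocation in stage $q$ is at most $3K_q2^{2-q}=\tilde O(\sqrt T)$.

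For the markup, condition on the history at the end of the first block. Let $s$ be the state then, and put $\epsilon=\varepsilon_2(k_2(s))$. In every later state $a_2\le1+\epsilon$ and $p\ge0$, so (1) gives
$$p-m_2\le\epsilon m_2-(1+\epsilon)L_2u_2 .$$
The expected markup of the stage, discounted to this time, is
$$\frac1{K_q}\sum_{t<n_q}(\delta P_1)^t\sum_{\tau<K_q}(\delta P_2)^\tau(p-m_2)(s).$$
Now $-\sum_{\tau<K_q}(\delta P_2)^\tau L_2u_2=(\delta P_2)^{K_q}u_2-u_2\le P_2^{K_q}u_2$. By Lemma 3(a), the markup is therefore at most
$$n_q\epsilon\,m_2(s)+O\Big(\frac{n_q}{K_q}\big(T\,E[d\mid s]+S\big)\Big). \tag{7}$$
This bound is non-negative, so we may ignore the discounting back to round 0.

Take expectations on the event that stage $q$ is reached. The second term of (7) gives $O(\sqrt T+S)$, because $n_q/K_q=O(2^q/\sqrt T)$ and $d\le2^{2-q}$ on $G$. In the first term, replace $m_2$ by $w_2\le\lambda_2$. By monotonicity, $n_q\epsilon\lambda_2$ is at most the sum of $\lambda_2\varepsilon_2(k_2)$ over the last $n_q$ rounds of the first block. Summing over clicks as in Lemma 2, its expectation is at most $\sum_{k<n_q}\varepsilon_2(k)$. This is $\tilde O(S)$ since $n_q=\tilde O(T)$. There are $O(\log T)$ stages, so together they cost $\tilde O(S+\sqrt T)$.

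*Cost of giving up.* There is no markup, and the misallocation is at most $T(w_1-w_2)^+$. On $G$, one of four cases occurs.

- The last stage has $D_q\le-2^{-q}$. Then $w_1<w_2$.
- The last stage has $q=Q$ and $|D_Q|<2^{-Q}$. Then $d=O(T^{-1/2})$.
- We have $x<2T^{-1/2}$. Then $\lambda_2\le4T^{-1/2}$, an event of probability $O(T^{-1/2})$.
- We have $k^*>T$. Put $k=\lfloor T\rfloor$. Monotonicity gives $\varepsilon_2(k)=O(S/T)$. Convexity gives $\varepsilon_2(n)\ge(k+1-n)(\varepsilon_2(k)-\varepsilon_2(k+1))$ for $n\le k$, and hence $\varepsilon_2(k)-\varepsilon_2(k+1)=O(S/T^2)$. So $\underline d<h(\bar\lambda,k)=O(S/T)$, and $d=O(S/T)$ by (6).

The expected cost is thus $O(S+\sqrt T)$.

*Cost of committing.* On $G$ we have $w_1>w_2$. Given the clickabilities and the stages, the expected misallocation is at most $dk^*/\lambda_2$. Once ad 1 is being shown, (1) and Lemma 3(b) give
$$p-m_2\le\varepsilon_2(k^*)m_2+a_2P_2u_2\le\varepsilon_2(k^*)m_2+O(T)\Pr[k^*\text{ is not safe}\mid\text{history}].$$
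Summed over the rounds and averaged, the last term is $O(T^2)\Pr[\text{not }G]$, which is negligible. So, up to a negligible term, committing costs at most the expectation of
$$F(k^*),\qquad\text{where } F(k)=dk/\lambda_2+Tw_2\varepsilon_2(k),$$
on the event that $G$ holds and the policy commits.

Let $\hat F(k)=\underline d\,k/\bar\lambda+Tv_2\bar\lambda\,\varepsilon_2(k)$. By (6), $F$ and $\hat F$ agree to within a factor $1+O(1/\Lambda)$ at every $k$. Moreover,
$$\hat F(k+1)-\hat F(k)=\frac{\underline d-h(\bar\lambda,k)}{\bar\lambda}+v_2\varepsilon_2(k).$$
This is at most $\varepsilon_2(k)$ for $k<k^*$, and is non-negative for $k\ge k^*$. As $k^*\le T$, we obtain $\hat F(k^*)\le\inf_k\hat F(k)+S$. Therefore $F(k^*)\le(1+O(1/\Lambda))(\varphi_T+S)$. Adding the three costs in (5) proves the lemma. ∎

## 5 Revenue and efficiency in equilibrium

Together with (2), Lemma 4 shows that the advertisers are worse off by at most about $\Phi(T)$ than under known clickabilities. We now show that this is exact, and determine how the amount divides between the seller's gain and wasted welfare.

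**Theorem 1.** *For any two bonus schedules and any fixed $y>0$, every equilibrium satisfies*
$$|\mathrm{Loss}+\mathrm{Gain}-\Phi(T)|\le\mathcal E, \tag{8}$$
$$\mathrm{Loss}+y\,\mathrm{Gain}\ge\Phi(yT)-\mathcal E, \tag{9}$$
*where $\mathcal E=o(\Phi(T))+\tilde O(S+\sqrt T)$.*

*Proof.* By Lemma 4 and (2),
$$\mathrm{Loss}+\mathrm{Gain}\le\Phi(T)+\rho,\qquad \rho=O(\Phi(T)/\log T)+\tilde O(S+\sqrt T). \tag{10}$$

For the other direction, consider equilibrium play and let $I_t=\mathbf 1[i_t=\ell]$. Define
$$X_t=E\Big[d\sum_{\tau<t}I_\tau\Big]=E\Big[\frac{d\,k_\ell(t)}{\lambda_\ell}\Big],\qquad Y_t=T\,E\big[w_\ell\,\varepsilon_\ell(k_\ell(t))\big].$$
By the definition of $\Phi$, for all $t$ and all $y>0$,
$$X_t+yY_t\ge\Phi(yT). \tag{11}$$
The sequence $X_t$ is non-decreasing, and
$$\mathrm{Loss}=\sum_t\delta^t(X_{t+1}-X_t)=\sum_{t\ge1}r\delta^{t-1}X_t. \tag{12}$$

Let $\underline p_t$ be the middle term of (3) at $s_t$. It lies between $0$ and a constant, so $p_t/a_{i_t}\ge\underline p_t-O(a_{i_t}-1)$. Sum over $t$, apply Lemma 2, and exchange the order of summation. The revenue is then at least
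$$\sum_tr(t+1)\delta^t\,E[a_{j_t}w_{j_t}]-O(1+S\log T).$$
The weights $r(t+1)\delta^t$ sum to $T$ and are $O(e^{-t/(2T)})$. Also
$$a_{j_t}w_{j_t}\ge w_\ell+dI_t+w_\ell\varepsilon_\ell(k_\ell)-I_tw_\ell\varepsilon_\ell(k_\ell),$$
and the last term contributes $O(S)$ by (4). Put $\omega_t=r^2(t+1)\delta^t$, a probability distribution on the rounds. Subtracting $T\mu$ and adding (12), we obtain
$$\mathrm{Loss}+\mathrm{Gain}\ge\sum_t\delta^t\big(1+r(t+1)\big)(X_{t+1}-X_t)+\sum_t\omega_tY_t-O(1+S\log T).$$
Since $\sum_{\tau>t}\omega_\tau=\delta^{t+1}(1+r(t+1))$, the first sum is at least $\sum_t\omega_tX_t$. Hence
$$\mathrm{Loss}+\mathrm{Gain}\ge\Phi(T)+\sum_t\omega_te_t-O(1+S\log T),\qquad e_t:=X_t+Y_t-\Phi(T).$$
By (11), $e_t\ge0$, which with (10) proves (8). We also learn that $\sum_t\omega_te_t=O(\rho)$, after enlarging $\rho$ within the bound in (10).

To prove (9), let $\eta=1/\sqrt{\log T}$ and $n=\lceil\eta T\rceil$. Let $\bar X$ and $\bar e$ be the averages of $X_t$ and $e_t$ under the probability weights $r\delta^{t-n}$, $t\ge n$. These weights are $O(\omega_t/\eta)$, so $\bar e=O(\rho/\eta)$. By (12) and the monotonicity of $X_t$, we have $\delta^{n-1}\bar X\le\mathrm{Loss}\le\bar X$. Since $\bar X\le\Phi(T)+\bar e$, it follows that
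$$0\le\bar X-\mathrm{Loss}\le\eta\,(\Phi(T)+\bar e).$$
Write (11) as $\Phi(yT)\le(1-y)X_t+y\Phi(T)+ye_t$ and average it with the same weights. This gives
$$\Phi(yT)\le(1-y)\,\mathrm{Loss}+y\,\Phi(T)+O\big(\eta\Phi(T)+\rho/\eta\big). \tag{13}$$
The error has the form $\mathcal E$, so (9) follows from (8). ∎

Without a bonus, $\Phi=S=0$ and $\mathrm{Gain}\ge0$ by (3), so both Loss and Gain are $\tilde O(\sqrt T)$. Up to this error, they therefore also measure the effect of introducing the bonus. For power laws, Theorem 1 determines both quantities.

**Theorem 2.** *Let $\varepsilon_i(k)=C(c_i+k)^{-\alpha}$ with $C>0$, $c_i\ge1$ and $0<\alpha<1$, and let $\beta=1/(1+\alpha)$. In every equilibrium,*
$$\mathrm{Gain}=(\kappa+o(1))\,T^\beta,\qquad \mathrm{Loss}=(\alpha\kappa+o(1))\,T^\beta,$$
*where*
$$\kappa=E\Big[(Cw_\ell)^\beta\Big(\frac{d}{\alpha\lambda_\ell}\Big)^{\alpha\beta}\Big].$$
*The constant $\kappa$ is positive if $\Pr[w_1\ne w_2]>0$.*

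*Proof.* The infimum of $dx/\lambda_\ell+TCw_\ell x^{-\alpha}$ over real $x>0$ is
$$M=(1+\alpha)(TCw_\ell)^\beta\big(d/(\alpha\lambda_\ell)\big)^{\alpha\beta}.$$
Rounding the minimizer down shows $\varphi_T\le M$, and substituting $x=c_\ell+k$ shows $\varphi_T\ge M-c_\ell d/\lambda_\ell$. (If $d=0$, then $\varphi_T=M=0$.) The ratio $M/T^\beta$ is bounded because $w_\ell\le\lambda_\ell$. By dominated convergence,
$$\Phi(T)=((1+\alpha)\kappa+o(1))T^\beta.$$
Also $S=O(T^{1-\alpha})$, and $\beta$ exceeds both $1-\alpha$ and $1/2$. So $\mathcal E=o(T^\beta)$.

Let $(l,g)$ be any limit point of $(\mathrm{Loss},\mathrm{Gain})/T^\beta$, which is bounded by (8) and (9). Then $l+yg\ge(1+\alpha)\kappa y^\beta$ for all $y>0$, with equality at $y=1$. The derivatives at $y=1$ must agree, so $g=\kappa$ and $l=\alpha\kappa$. ∎

The rule of [10] is the case $\alpha=1/2$. It earns two units of revenue for each unit of welfare it destroys, with
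$$\kappa=(2C^2)^{1/3}\,E\big[(d\,v_\ell w_\ell)^{1/3}\big].$$
For unit values and uniform priors, $\kappa=2^{4/3}C^{2/3}\,\Gamma(4/3)^2/\Gamma(11/3)\approx0.50\,C^{2/3}$.

One might hope that a schedule of another shape keeps the revenue while wasting less. The next theorem limits this on each instance, even if the seller can choose the equilibrium.

**Theorem 3.** *Assume $\Pr[w_1\ne w_2]>0$. Let both advertisers have the same bonus schedule $\varepsilon$, with $\varepsilon(k)=O(k^{-\alpha})$ for some $\alpha>0$. Choose any equilibrium for each $T$, and suppose that $\limsup\mathrm{Loss}/T^\beta\le A<\infty$, where $1/2<\beta<1$. Then*
$$\limsup\frac{\mathrm{Gain}}{T^\beta}\le\frac{A}{1-\beta},\qquad \liminf\frac{\mathrm{Gain}}{T^\beta}\le\frac{\beta A}{1-\beta}.$$
*For every $A>0$, a power law with exponent $1/\beta-1$ attains the second bound.*

*Proof.* Comparing $\varepsilon$ with a power law shows that $\Phi(T)=O(T^\sigma)$ for some $\sigma\in[\beta,1)$. We improve any such bound to
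$$\limsup\frac{\Phi(T)}{T^{\sigma'}}\le\frac A{1-\sigma'},\qquad\text{where }\sigma'=\max\{\beta,\ \sigma-(1-\sigma)^2\}. \tag{14}$$

We first bound $S$. We have
$$\Phi(T)\ge E[\min(d/\lambda_\ell,w_\ell)]\cdot\min_k\{k+T\varepsilon(k)\},$$
and the first factor is a positive constant. So for each large $T$ there is a $k=O(T^\sigma)$ with $\varepsilon(k)=O(T^{\sigma-1})$. By monotonicity $\varepsilon(n)=O(n^{1-1/\sigma})$, and thus $S=O(T^{2-1/\sigma})$. Since $2-1/\sigma=\sigma-(1-\sigma)^2/\sigma<\sigma'$ and $1/2<\sigma'$, we get $\tilde O(S+\sqrt T)=o(T^{\sigma'})$.

Fix $y\in(0,1)$, $y'\in(y,y^\sigma)$ and $A'>(1-y)A$. By (13), for all large $T$,
$$\Phi(yT)\le y'\Phi(T)+A'T^{\sigma'}.$$
Apply this at $T/y,\ T/y^2,\dots$. Since $(y')^n\Phi(T/y^n)\to0$, we obtain
$$\Phi(T)\le\frac{A'}{y^{\sigma'}-y'}\,T^{\sigma'}.$$
Letting $y'\downarrow y$ and $A'\downarrow(1-y)A$, and then $y\uparrow1$, proves (14).

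Finitely many applications of (14) reach the exponent $\beta$. Therefore $\limsup\Phi(T)/T^\beta\le A/(1-\beta)$ and $\mathcal E=o(T^\beta)$. The first bound of the theorem now follows from (8) and $\mathrm{Loss}\ge0$.

For the second, let $b=\liminf\Phi(T)/T^\beta$ and $g=\liminf\mathrm{Gain}/T^\beta$. For $y\in(0,1)$, (8) and (9) give
$$\Phi(T)\ge\Phi(yT)+(1-y)\,\mathrm{Gain}-o(T^\beta).$$
Hence $b\ge y^\beta b+(1-y)g$. Letting $y\uparrow1$ yields $g\le\beta b\le\beta A/(1-\beta)$.

Finally, apply Theorem 2 with $\alpha=1/\beta-1$ and $c_1=c_2=1$, choosing $C$ so that $\alpha\kappa=A$. The gain is then $(A/\alpha+o(1))T^\beta$, and $1/\alpha=\beta/(1-\beta)$. ∎

## 6 Revenue in the short term

The results so far concern total discounted revenue. We now ask when that revenue arrives, in the basic situation of a newcomer competing with an established advertiser. The established advertiser concedes the early rounds. The newcomer then faces a price close to $\mu$ and pays only a fraction of it, because her bonus is also a discount.

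**Theorem 4.** *Let advertiser 1 be established, and let $\varepsilon_2(k)=C/\sqrt{c_2+k}$ with $C>0$ and $c_2\ge1$. In every equilibrium, the expected revenue in any round $t\le T$ is at most*
$$\frac{\mu}{1+\varepsilon_2(t)}+O(T^{-1/3}).$$
*Without the bonus, it is at least $\mu$ in every round of every equilibrium. Hence there is a constant $c_0>0$ such that, for large $T$, the bonus strictly lowers the expected revenue in every round $t\le c_0T^{2/3}$. Moreover, for large $T$ advertiser 1 loses the first auction, with a bid of $\mu/\lambda_1+O(T^{-1/3})$.*

*Proof.* The claim without a bonus is (3). With the bonus, $P_1=I$ and $a_1=1$, so (1) gives $u_1=T(w_1-p)$. We have $S=O(\sqrt T)$, and $\Phi(T)=O(T^{2/3})$ as in the proof of Theorem 2. Lemma 4 and (3) therefore imply
$$\mu\le p(s_0)\le\mu+O(T^{-1/3}). \tag{15}$$

Let $\mu_t=E[w_\ell\mid s_t]$. Lemma 1 gives $p_t\ge\mu_t$ and $E[p_t]-\mu\ge\delta(E[p_{t+1}]-\mu)$. So for $t\le T$,
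$$E[p_t-\mu_t]\le\delta^{-t}(p(s_0)-\mu)=O(T^{-1/3}). \tag{16}$$

Put $\epsilon=\varepsilon_2(t)$. In round $t$ we have $k_2\le t$, and so $a_2\ge1+\epsilon$. If advertiser 2 wins, her expected payment is at most
$$\frac{p_t}{1+\epsilon}\le\frac{\mu_t}{1+\epsilon}+(p_t-\mu_t).$$
If advertiser 1 wins, Lemma 1 with $P_1=I$ gives $p_t\ge a_2m_2\ge(1+\epsilon)\mu_t$. Then $\mu_t-\mu_t/(1+\epsilon)\le p_t-\mu_t$, and her expected payment is
$$p_t\le\frac{\mu_t}{1+\epsilon}+2(p_t-\mu_t).$$
Taking expectations and using (16) proves the revenue bound. The deficit $\mu\epsilon/(1+\epsilon)$ is $\Omega((t+1)^{-1/2})$, which exceeds the error term for $t\le c_0T^{2/3}$ when $c_0$ is small enough.

If advertiser 1 won the first auction, we would have $p(s_0)\ge(1+\varepsilon_2(0))\mu$. This contradicts (15) for large $T$. So she loses, and her score $b_1\lambda_1$ equals $p(s_0)$. ∎

As an example, take $v_1=1$, $\lambda_1=1/2$, $v_2=1/10$, $\lambda_2$ uniform on $(0,1]$, and $C=c_2=1$. Under truthful bids, advertiser 1 ranks first in every state, with or without the bonus. Without it, truthful bidding is an equilibrium, as one checks by substituting $u_1=T(w_1-m_2)$, $u_2=0$ and $p=m_2$ in (1). The revenue is then $1/20$ per round.

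If bids stayed truthful, the bonus would double this revenue forever, as the one-shot analysis of [10] predicts. In equilibrium, however, advertiser 1 opens with a bid tending to one tenth of her value, and the revenue of the first round tends to $1/40$. The seller earns less than she would without the bonus for $\Omega(T^{2/3})$ rounds, and by Theorem 1 her total gain is only $O(T^{2/3})$.
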